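\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mE}{\mathcal E}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A two-thirds law for perturbations of reversible samplers in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An overdamped Langevin sampler can be accelerated by enlarging its diffusion matrix and by adding a drift that preserves the target. We determine how much the $L^2$ relaxation time can be shortened in this way on the two-dimensional torus and sphere, for smooth time-independent coefficients. For a fixed smooth positive target, the smallest relaxation time over diffusion matrices $I\le\Sigma\le\beta I$ and drifts of $L^p$ norm at most $\delta$, where $2\le p\le\infty$, has order $(\beta+\beta^{1/3}\delta^{2/3})^{-1}$. In particular, for fixed $\beta$ the ballistic order $1/\delta$ cannot be reached, even by drifts that become finer as $\delta$ grows. The lower bound comes from an analogue of Hersch's eigenvalue inequality for irreversible diffusions. This inequality has an absolute constant, also holds for non-explosive diffusions in the plane, and limits the convergence of ergodic averages over finite times.
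\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Langevin sampling, Irreversibility, Relaxation time, Enhanced dissipation, Hersch inequality, Monotone maps

\section{Introduction}

We consider the computation of $\bar f=\int_E f\,d\pi$ for a Gibbs measure $\pi(dx)=Z^{-1}e^{-U(x)/T}dx$. A standard method is to run a diffusion $X_t$ that leaves $\pi$ invariant and to use the estimator
\[
f_t=\frac1t\int_0^t f(X_s)\,ds .
\]
Rey-Bellet and Spiliopoulos \cite{RS} start from the overdamped Langevin equation and perturb it in two ways: reversibly, by a diffusion matrix $\Sigma\ge I$, and irreversibly, by a drift $C$ with $\dv(Ce^{-U/T})=0$. They show that neither perturbation worsens the $L^2$ decay estimate, the asymptotic variance or the large deviations rate function. They leave open the search for optimal perturbations. We solve this problem, up to constant factors, for the $L^2$ relaxation time on the two-dimensional torus and sphere.

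For acceleration by an irreversible drift see \cite{HHS,HNW,DLP}, and for optimal linear drifts with Gaussian targets see \cite{LNP}. The behavior of $\delta C_0$ as $\delta\to\infty$, for a fixed field $C_0$, is described in \cite{CKRZ,FHPS}. Cellular flows with small cells are analyzed in \cite{IZ}. The relations between relaxation times, ergodic averages and the singular value gap are developed in \cite{Ch,Xu,EL}.

The closest earlier obstruction is due to Bru\`e, Coti Zelati and Marconi \cite{BCM}. For a fixed Hamiltonian in $C^1\cap W^{2,p}$ on a compact surface and diffusivity $\nu\to0$, they show that the enhanced dissipation rate is $O(\nu^{1/3})$. In our units this is $O(\delta^{2/3})$, with a constant that depends on the Hamiltonian. Such a statement does not restrict a drift that is redesigned for each $\delta$. Moreover, fine structure does break this barrier in related problems. Rough shear flows dissipate faster on the modes that vary along streamlines \cite{Wei}, and thin rolls cool a strip with absorbing walls in a time of essentially $1/\delta$ \cite{IV}. The only lower bound on the relaxation time that we know to be uniform over all drifts of size $\delta$ is the elementary ballistic bound $c/\delta$. For reversible diffusions, in contrast, uniform two-dimensional bounds are classical: the spectral gap of a closed orientable surface times its area is bounded in terms of the genus \cite{He,YY,Ko}.

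We make three contributions. Firstly, we prove an irreversible counterpart of the last bound on the plane, the sphere and the torus. For the generator $\Delta+C\cdot\nabla$, with $C$ smooth and divergence free, on a sphere or torus with any smooth Riemannian metric, it reads
\begin{equation}\label{Eq:Hersch}
\frac{\mathrm{Area}(E)}{\trel}\le K\left(1+\Big(\int_E|C|^2\,d\mathrm{vol}\Big)^{1/3}\right),
\end{equation}
where $\trel$ is the $L^2$ relaxation time and $K$ is an absolute constant. Secondly, for every smooth positive target on the torus or the sphere, we construct bounded drifts that attain the exponent $2/3$. Thirdly, we show by an example on the flat torus that the asymptotic variance does not see this obstruction. It can be $O(1/\delta)$ for all normalized observables at once, although some ergodic average has hardly begun to converge at time $c\,\delta^{-2/3}$.

The proof of the lower bound borrows several ideas. The role of the determinant of a planar conductivity comes from the theory of composites \cite{Dy,Mi}, as does the univalence of harmonic coordinates \cite{AN}. Our ellipses are modeled on the sections of a convex function in Monge--Amp\`ere theory \cite{CG}. We select a scale as in \cite{Ko}, cut recursively as in \cite{LT}, and use the forward--backward martingale decomposition of \cite{LZ}. The main point is that sections can be built for a monotone map which is not a gradient, with constants that do not depend on ellipticity.

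Section \ref{S:Setting} describes the perturbations and the criteria. Section \ref{S:Lower} contains the general lower bound. Section \ref{S:Optimal} gives the matching construction and the example on the asymptotic variance, and Section \ref{S:Conclusions} lists what remains open.

\section{Perturbations of reversible diffusions in two dimensions}\label{S:Setting}

The state space $E$ is the plane $\R^2$, the torus $\R^2/\Z^2$ or the sphere. All coefficients are smooth and independent of time. We write $\rho>0$ for the density of $\pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\pi)$. The subspace of functions with mean zero is $H^0$. The letters $K$ and $c$ denote positive constants that may change from line to line.

\subsection{Reversible and irreversible perturbations}
Let $\Sigma(x)$ be symmetric and positive definite and let $\dv(\rho C)=0$. The perturbed generator of \cite{RS} is
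\[
\mL=T\nabla\cdot\Sigma\nabla-\Sigma\nabla U\cdot\nabla+C\cdot\nabla .
\]
In the plane we assume that the diffusion does not explode. Then $\pi$ is invariant, and reversing time in the stationary process replaces $C$ by $-C$.

Let $J$ be the rotation by a right angle. The field $\rho C$ has a stream function $\psi$, that is, $\rho C=J^{T}\nabla\psi$. Therefore
\begin{equation}\label{Eq:DivForm}
\mL g=\rho^{-1}\dv(G\nabla g),\qquad G=a+\psi J,\qquad a=T\rho\Sigma,\qquad \det G=\det a+\psi^2 .
\end{equation}
On the torus, $\psi$ is defined on the covering plane and has a periodic gradient. It is unbounded if the mean flux is not zero, and we allow this.

Under an orientation preserving change of variables $y=H(x)$, the measure $\dv(G\nabla g)\,dx$ keeps its form, with $G$ replaced by
\begin{equation}\label{Eq:Change}
\frac{\nabla H\,G\,\nabla H^T}{\det\nabla H}=\frac{\nabla H\,a\,\nabla H^T}{\det\nabla H}+\psi J .
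\end{equation}
Thus $\det a$ and $\psi$ do not depend on the coordinates. Neither do the numbers
\begin{gather*}
\kappa=\sup\sqrt{\det a}=T\sup\rho\sqrt{\det\Sigma},\\
\mE=\int_E a\nabla\psi\cdot\nabla\psi\,dx=T\int_E\rho^2\det\Sigma\;\,C\cdot\Sigma^{-1}C\,d\pi .
\end{gather*}
With $\osc\psi=\sup\psi-\inf\psi$, we measure the strength of the sampler by
\begin{equation}\label{Eq:m}
m=\kappa+\min\{\mE^{1/3},\,\osc\psi\}.
\end{equation}

\begin{example}[{\bf Langevin dynamics with a drift}]
If $T=1$ and $\Sigma=I$, then
\[
m\le\|\rho\|_\infty+\big(\|\rho\|_\infty\|C\|_{L^2(\pi)}\big)^{2/3}.
\]
\end{example}

\begin{example}[{\bf Brownian motion with a drift on a surface}]\label{Ex:Surface}
For $\mL=\Delta+C\cdot\nabla$ on a Riemannian sphere or torus we have $\kappa=\mathrm{Area}(E)^{-1}$ and $\mE=\mathrm{Area}(E)^{-3}\int_E|C|^2\,d\mathrm{vol}$.
\end{example}

\begin{example}[{\bf Skew diffusion matrices}]
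If $G=T\rho(\Sigma+\gamma J)$ for a function $\gamma$ on $E$, then $m\le 3T\sup\rho\sqrt{\det\Sigma+\gamma^2}$. This bound grows only linearly with the size of $\gamma$.
\end{example}

\subsection{Criteria of convergence}
Let $P_t$ be the semigroup generated by $\mL$. The relaxation time and the singular value gap are
\[
\trel=\inf\{t:\|P_t\|_{H^0\to H^0}\le e^{-1}\},\qquad
\mathrm{s}(\mL)=\inf\{\|\mL f\|: f\in D(\mL)\cap H^0,\ \|f\|=1\}.
\]
For a reversible process, both $1/\trel$ and $\mathrm s(\mL)$ equal the spectral gap, which we take to be a positive number. Ergodic averages always refer to the stationary process, and $\sigma^2(f)=\lim_{t\to\infty}t\,\mathrm{Var}(f_t)$ is the asymptotic variance.

\section{General limits on improvement of convergence properties}\label{S:Lower}

All constants denoted by $K$ or $c$ in this section are absolute.

\begin{theorem}\label{T:Main}
In the setting of Section \ref{S:Setting}, suppose that $m<\infty$. For every $t>0$ and every probability measure $\theta$ on $[0,t]$ there is a real $f\in H^0$ with $\|f\|=1$ and
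\[
\int\langle f,P_sf\rangle\,\theta(ds)\ge1-K\sqrt{mt}.
\]
\end{theorem}

\begin{corollary}\label{C:Main}
Under the same assumptions the following hold.
\begin{enumerate}
\item $\trel\ge c/m$ and $\mathrm s(\mL)\le Km$.
\item If $\|P_t\|_{H^0\to H^0}\le Me^{-\lambda t}$ for all $t\ge0$, then $\lambda\le Km\log(2M)$.
\item For every $t>0$ there is $f\in H^0$ with $\|f\|=1$ and $\mathrm{Var}(f_t)\ge1-K\sqrt{mt}$.
\end{enumerate}
\end{corollary}

Inequality \eqref{Eq:Hersch} is part (1) applied to Example \ref{Ex:Surface}. Both results are proved at the end of the section.

The first three subsections deal with a model situation. We call $G=a+\psi J$ a \emph{periodic medium of strength $M$} if $a$ and $\psi$ are smooth on $\R^2$ and periodic with respect to some square lattice, $a$ is symmetric and positive definite, and $\det G\le M^2$. No estimate will depend on the period or on the ratio of the eigenvalues of $a$.

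\subsection{Harmonic coordinates}
We use the following consequence of the theorem of Hartman and Wintner \cite{HW}. Let $u$ be a nonconstant solution of a planar linear elliptic equation of second order, with smooth coefficients and no term of order zero. Then the zeros of $\nabla u$ are isolated and have negative index. The first assertion of the next lemma is of a known type, see \cite{AN}; we include its short proof.

\begin{lemma}[{\bf Harmonic coordinates}]\label{L:Harmonic}
For a periodic medium of strength $M$ there is an orientation preserving diffeomorphism of $\R^2$ that transforms $G$, according to \eqref{Eq:Change}, into a periodic medium of strength $M$ with divergence free columns. In the new coordinates $\dv(G\nabla g)=\sum_{i,j}a_{ij}\partial_{ij}g$, and there is a smooth map $W:\R^2\to\R^2$ with
\begin{equation}\label{Eq:W}
\nabla W=\begin{pmatrix}G_{22}&-G_{12}\\-G_{21}&G_{11}\end{pmatrix}.
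\end{equation}
\end{lemma}

\begin{proof}
By the Lax--Milgram lemma and elliptic regularity there is a smooth map $H$ such that $H(x)-x$ is periodic and $\dv(G\nabla H_i)=0$ for $i=1,2$. For $\xi\ne0$ the function $\xi\cdot H$ is a nonconstant solution, and its gradient is a vector field on a torus. The indices of the zeros of this field are negative and sum to zero, so there are no zeros. Hence $\det\nabla H$ never vanishes. It is positive because its mean is $1$. Being a proper local diffeomorphism of the plane, $H$ is a diffeomorphism.

The transformed medium is periodic since $H$ commutes with the lattice translations. The new coordinate functions are solutions, which means that $\sum_i\partial_iG_{ij}=0$. This gives the formula for $\dv(G\nabla g)$ and shows that the rows of the matrix in \eqref{Eq:W} are curl free.
\end{proof}

From \eqref{Eq:W} we get $\det\nabla W=\det G$ and $\dv W=\operatorname{tr}a$. The symmetric part of $\nabla W$ is positive definite, so $W$ is \emph{monotone}:
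\[
d(y,y'):=(W(y)-W(y'))\cdot(y-y')\ge0\qquad\text{for all }y,y'.
\]
When $\psi=0$, the map $W$ is the gradient of a convex function. In general it is not a gradient.

\subsection{Sections of a monotone map}
For a monotone map $W$ put
\[
q_y(\xi)=(W(y+\xi)-W(y-\xi))\cdot\xi,\qquad S_h(y)=\{\xi:q_y(\xi)\le h\}.
\]
The set $S_h(y)$ is symmetric about the origin. We write $\D$ for the closed unit disc.

\begin{lemma}[{\bf Normalized sections}]\label{L:Sections}
Let $W$ be smooth and monotone with $0\le\det\nabla W\le1$. Let $h>0$ and suppose that $\{e_1,e_2\}\subset S_h(0)\subset[-1,1]^2$. Then:
\begin{enumerate}
\item[(a)] there are $p\in\R^2$ and $\omega\in\R$ such that $|W(z)-p-\omega Jz|\le22h$ for $|z|\le1/2$;
\item[(b)] $h\le72$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This part does not use the bound on the determinant. Subtracting a map $p+\omega Jz$ changes neither $d$ nor $q$. We may therefore assume that $W(e_1)=0$ and $W(-e_1)=(-q_0(e_1),0)$. Write $W(\pm e_2)=(\alpha_\pm,\pm\beta_\pm)$, so that $\beta_++\beta_-=q_0(e_2)\le h$. The inequalities $d(\pm e_2,e_1)\ge0$ and $d(\pm e_2,-e_1)\ge0$ give
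\[
-h-\beta_\pm\le\alpha_\pm\le\beta_\pm .
\]
Hence $-h/2\le\beta_\pm\le3h/2$ and $|\alpha_\pm|\le5h/2$. So $|W(v)|\le3h$ at the four points $v=\pm e_1,\pm e_2$. Given $|z|\le1/2$, choose such a $v$ with $W(z)\cdot v\ge|W(z)|/\sqrt2$. By monotonicity,
\[
\Big(\frac1{\sqrt2}-\frac12\Big)|W(z)|\le W(z)\cdot(v-z)\le W(v)\cdot(v-z)\le\frac92h ,
\]
and (a) follows.

(b) We return to the original $W$. If probability weights $w_i$ on points $\xi_1,\xi_2,\xi_3$ have barycenter $y$, then
\begin{equation}\label{Eq:Variance}
\sum_iw_i\,d(\xi_i,y)=\sum_iw_i\,W(\xi_i)\cdot(\xi_i-y)=\sum_{i<j}w_iw_j\,d(\xi_i,\xi_j).
\end{equation}
Suppose that $|\xi_i|=6$ and that the weights $\lambda_i$ have barycenter $0$. Number the points so that $\lambda_1\ge1/3$. The weights $w_i=\frac54\lambda_i-\frac14\1_{\{i=1\}}$ have barycenter $-\xi_1/4$ and satisfy $w_1\ge1/6$ and $w_i\le\frac54\lambda_i$. Using \eqref{Eq:Variance} for both sets of weights, we obtain
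\[
\frac16\,d(\xi_1,-\xi_1/4)\le\frac{25}{16}\sum_i\lambda_iW(\xi_i)\cdot\xi_i .
\]
The function $r\mapsto W(r\xi_1)\cdot\xi_1$ is nondecreasing, and $\xi_1/4\notin[-1,1]^2$. Thus $d(\xi_1,-\xi_1/4)\ge5q_0(\xi_1/4)>5h$, and
\begin{equation}\label{Eq:Three}
\sum_i\lambda_iW(\xi_i)\cdot\xi_i\ge h/2 .
\end{equation}

Consider the closed half-planes $\{p:p\cdot\xi\le W(\xi)\cdot\xi-h/2\}$ for $|\xi|=6$. By \eqref{Eq:Three} and Farkas' lemma, any three of them intersect. The four that correspond to $\pm6e_1,\pm6e_2$ have a bounded intersection. By Helly's theorem and compactness, all of them contain a common point $p$.

If $|p'-p|<h/12$, then $(W(\xi)-p')\cdot\xi>0$ on the circle $|\xi|=6$. A vector field that points outward on a circle has a zero inside, so $p'\in W(6\D)$. Hence $W(6\D)$ contains a disc of radius $h/12$. Its area is at most that of $6\D$, because $0\le\det\nabla W\le1$. Therefore $h/12\le6$.
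\end{proof}

\begin{proposition}\label{P:Cutoff}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $G$ be a periodic medium of strength $M$ and let $\nu$ be an absolutely continuous probability measure on $\R^2$. Then there is a smooth compactly supported $g:\R^2\to[0,1]$ such that
\[
\nu(g=1)\ge c_0,\qquad\nu(g=0)\ge\frac12,\qquad\int_{\R^2}|\dv(G\nabla g)|\,dx\le KM .
\]
\end{proposition}

\begin{proof}
We may assume $M=1$, and we may work in the coordinates of Lemma \ref{L:Harmonic}. By periodicity, $q_y(\xi)/|\xi|^2$ lies between two positive numbers, which depend on the medium. In particular $S_h(y)$ is a compact neighborhood of $0$.

For each $y$ and $h>0$ fix a matrix $A=A_h(y)$ of maximal determinant among those whose columns belong to $S_h(y)$. By Cramer's rule and the symmetry of $S_h(y)$,
\begin{equation}\label{Eq:Auerbach}
S_h(y)\subset A[-1,1]^2\subset\sqrt2A\D .
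\end{equation}
Define an inner and an outer ellipse by
\[
I_h(y)=y+\tfrac18A\D,\qquad O_h(y)=y+\tfrac14A\D .
\]
In the coordinate $z$ of the point $y+Az$, the medium \eqref{Eq:Change} still has divergence free columns. The map associated with it by \eqref{Eq:W} is
\[
\widetilde W(z)=\frac{A^TW(y+Az)}{\det A}.
\]
This map satisfies the hypotheses of Lemma \ref{L:Sections} with $\tilde h=h/\det A$ in place of $h$. We draw two consequences.

First, fix a smooth $\chi:\R^2\to[0,1]$ that equals $1$ on $\frac18\D$ and vanishes outside $\frac14\D$. Put $g_{h,y}(y+Az)=\chi(z)$. The entries of a positive definite matrix are bounded by its trace, and $p+\omega Jz$ is divergence free. Hence the divergence theorem and Lemma \ref{L:Sections} give
\begin{equation}\label{Eq:Cost}
\int|\dv(G\nabla g_{h,y})|\le K\int_{\frac14\D}\dv\widetilde W\,dz\le K\tilde h\le K .
\end{equation}

Second, let $y'\in O_h(y)$ and $|\zeta|\le1/100$. By Lemma \ref{L:Sections}(a) we have $q_{y'}(A\zeta)\le44h|\zeta|\le h/2$. Thus $\frac1{100}A\D\subset S_{h/2}(y')$. Applying \eqref{Eq:Auerbach} at $(y',h/2)$, we find
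\[
I_{h/2}(y')\supset y'+\tfrac1{1200}A\D .
\]
Consequently there is an absolute integer $N$ such that every $O_h(y)$ is covered by $N$ ellipses of the form $I_{h/2}(y')$.

Now let $\Phi(h)=\sup_y\nu(I_h(y))$. The axes of $I_h(y)$ tend to $0$ as $h\to0$ and to infinity as $h\to\infty$, uniformly in $y$. So $\Phi$ tends to $0$ and to $1$ in these limits, and there is an integer power $h$ of $2$ with
\[
\Phi(h/2)\le\frac1{2N}<\Phi(h).
\]
Choose $y$ with $\nu(I_h(y))>1/(2N)$. The covering gives $\nu(O_h(y))\le1/2$. By \eqref{Eq:Cost}, the function $g=g_{h,y}$ has the required properties with $c_0=1/(2N)$.
\end{proof}

\subsection{Separators}
For a diffusion in $\R^2$ with generator \eqref{Eq:DivForm}, let $\mu(dx)=\rho(x)\,dx$ and $\PP_\mu=\int\PP_x\,\mu(dx)$. These measures may be infinite. Fix $t>0$ and a probability measure $\theta$ on $[0,t]$. We write $Y$ for the position of the diffusion at an independent time with law $\theta$.

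\begin{lemma}[{\bf Separators}]\label{L:Separators}
Let $G$ be a periodic medium of strength $M$, and let $\rho$ be smooth and positive with the same periods. Every bounded Borel set $\Omega$ has a finite partition into Borel sets of $\mu$-measure at most $1/2$ such that
\[
\PP_\mu(X_0\text{ and }Y\text{ lie in two different pieces})\le K\sqrt{Mt}\,\mu(\Omega).
\]
\end{lemma}

\begin{proof}
Let $B\subset\Omega$ have mass $v=\mu(B)>0$. Apply Proposition \ref{P:Cutoff} to the normalized restriction of $\mu$ to $B$. Since $\mu$ is invariant and $0\le g\le1$, for $s\le t$ we have
\[
\EE_\mu|g(X_s)-g(X_0)|^2=2\int g\,(g-P_sg)\,d\mu\le2s\int|\mL g|\,d\mu\le KMt .
\]
By the Cauchy--Schwarz inequality, $\EE_\mu[\1_B(X_0)|g(Y)-g(X_0)|]\le K\sqrt{Mtv}$.

For $0<r<1$ split $B$ into $B\cap\{g>r\}$ and $B\cap\{g\le r\}$. Both parts have mass at least $c_0v$. Integration over $r$ shows that, for some $r$, the event that $X_0$ and $Y$ lie in different parts has $\PP_\mu$-measure at most $K\sqrt{Mtv}$. We call this the cost of the split.

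Starting from $\Omega$, split every piece whose mass exceeds $1/2$. Masses decrease at least by the factor $1-c_0$, so the procedure stops. Distribute the cost of each split uniformly, with respect to $\mu$, over the piece that is split. This is a charge of at most $K\sqrt{Mt/v}$ per unit mass. The split pieces containing a given point have geometrically decreasing masses, all larger than $1/2$. Hence the total charge per unit mass is at most
\[
K\sqrt{2Mt}\sum_{k\ge0}(1-c_0)^{k/2}.
\]
Two points in different final pieces were separated by one of the splits, and the lemma follows.
\end{proof}

\subsection{The stream function}
It remains to remove the assumption that $\psi$ is bounded. The drift is tangent to the level sets of $\psi$, so only the noise moves the process across them. On the torus, $X_t$ now denotes the lift of the diffusion to $\R^2$. The increments of $\psi(X_t)$ do not depend on the choice of lift.

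\begin{lemma}[{\bf Slow stream function}]\label{L:Stream}
Let $E$ be the plane or the torus and suppose that $\mE<\infty$. Then $D=\sup_{s\le t}|\psi(X_s)-\psi(X_0)|$ satisfies $\EE_\pi D\le4\sqrt{t\mE}$.
\end{lemma}

\begin{proof}
Since $C\cdot\nabla\psi=0$, the generators of the process and of its time reversal agree on $\psi$. It\^o's formula for $X_s$ and for $X_{t-s}$ gives
\begin{align*}
\psi(X_s)-\psi(X_0)&=N_s+\int_0^s\mL\psi(X_r)\,dr,\\
\psi(X_{t-s})-\psi(X_t)&=N^*_s+\int_{t-s}^t\mL\psi(X_r)\,dr .
\end{align*}
Here $N$ and $N^*$ are martingales in the forward and backward filtrations, with $\EE_\pi N_t^2=\EE_\pi(N^*_t)^2=2t\mE$. Eliminating the integrals yields
\[
2\big(\psi(X_s)-\psi(X_0)\big)=N_s-N^*_t+N^*_{t-s}.
\]
Doob's inequality gives $\EE_\pi D\le\frac52\sqrt{2t\mE}\le4\sqrt{t\mE}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}]
A nondegenerate diffusion on the sphere almost surely avoids a given point. Since $m$ does not depend on the coordinates, stereographic projection reduces the sphere to the plane. On the torus we lift all coefficients to $\R^2$, so that $\mu=\rho\,dx$ gives mass $1$ to each unit square. In the plane $\mu=\pi$. Put $\epsilon=\sqrt{mt}$.

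\emph{Step 1: localization.} We find a bounded Borel set $\Omega$ with $\mu(\Omega)>0$, on which $\psi$ oscillates by at most $m$, such that
\begin{equation}\label{Eq:Stay}
\PP_\mu(X_0\in\Omega,\ X_s\notin\Omega\text{ for some }s\le t)\le17\epsilon\,\mu(\Omega).
\end{equation}
Let $Q=[-R,R]^2$ with $R$ a large integer. Then $\mu(Q)\ge1/2$, and the paths that start in $Q$ and leave it by time $t$ have measure at most $\epsilon\mu(Q)$. In the plane this follows from non-explosion. On the torus it follows from periodicity, because the fraction of $Q$ within a fixed distance of its boundary tends to zero.

If $\osc\psi\le m$, take $\Omega=Q$. Otherwise $\mE\le m^3$, and Lemma \ref{L:Stream} gives
\[
\EE_\mu[\1_Q(X_0)D]\le8m\epsilon\,\mu(Q).
\]
Partition $Q$ into the sets $Q\cap\{\alpha+jm\le\psi<\alpha+(j+1)m\}$, $j\in\Z$, with $\alpha$ uniform in $[0,m)$. A given path meets one of the levels $\psi=\alpha+jm$ with probability at most $2D/m$. So for some $\alpha$, the paths that start in $Q$ and leave their initial set have measure at most $17\epsilon\mu(Q)$. One of these sets has positive measure and satisfies \eqref{Eq:Stay}.

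\emph{Step 2: comparison with a periodic medium.} Subtract a constant from $\psi$ so that $|\psi|\le m$ on $\Omega$. Let $\eta:\R\to[-3m,3m]$ be smooth and equal to the identity on $[-2m,2m]$. Let $\chi:\R^2\to[0,1]$ be smooth, equal to $1$ near $Q$, and compactly supported in $(-R-1,R+1)^2$. With $\tilde a=\chi a+(1-\chi)I$, put
\[
a'=\frac{\chi\sqrt{\det a}+(1-\chi)\kappa}{\sqrt{\det\tilde a}}\;\tilde a,\qquad
\psi'=\chi\,\eta(\psi),\qquad\rho'=\chi\rho+1-\chi .
\]
These functions are constant near the boundary of $(-R-1,R+1)^2$, and we extend them periodically from that square. Since $\det a'+\psi'^2\le10m^2$, we obtain a periodic medium of strength $\sqrt{10}\,m$.

The old and new coefficients agree near the closure of $\Omega$. Hence the two path measures agree on the paths that stay in $\Omega$ up to time $t$. Take the partition of $\Omega$ given by Lemma \ref{L:Separators} for the new diffusion. By \eqref{Eq:Stay}, the original diffusion satisfies
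\[
\sum_B\PP_\mu(X_0\in B,\ Y\notin B)\le K\epsilon\,\mu(\Omega),
\]
where the sum runs over the pieces. So one piece has
\begin{equation}\label{Eq:Piece}
0<\mu(B)\le\tfrac12,\qquad\PP_\mu(X_0\in B,\ Y\in B)\ge(1-K\epsilon)\,\mu(B).
\end{equation}

\emph{Step 3: the observable.} In the plane let $F=\1_B$. On the torus let
\[
F(x)=\Big(\sum_{k\in\Z^2}\1_B(x+k)\Big)^{1/2}.
\]
In both cases $\|F\|^2=\mu(B)$ and $\pi(F>0)\le1/2$. On the torus, periodicity and the Cauchy--Schwarz inequality give
\[
\PP_\mu(X_0\in B,\ Y\in B)=\EE_\pi\sum_{k\in\Z^2}\1_B(X_0+k)\1_B(Y+k)\le\EE_\pi F(X_0)F(Y).
\]
In the plane the first and last terms are equal.

Let $f=F-\int F\,d\pi$. The bound on the support of $F$ gives $\|f\|^2\ge\frac12\|F\|^2$. By \eqref{Eq:Piece},
\[
\|f\|^2-\EE_\pi f(X_0)f(Y)=\|F\|^2-\EE_\pi F(X_0)F(Y)\le2K\epsilon\|f\|^2 .
\]
Normalizing $f$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Main}]
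Let $t_0=1/(4K^2m)$, with $K$ from Theorem \ref{T:Main}. Taking for $\theta$ the point mass at $t_0$ gives $\|P_{t_0}\|_{H^0\to H^0}\ge1/2$. This proves $\trel\ge t_0$ and part (2).

By \cite[Theorem 7]{EL}, every $f\in H^0$ satisfies
\[
\Big\|\frac1t\int_0^tP_sf\,ds\Big\|\le\frac{2\|f\|}{t\,\mathrm s(\mL)}.
\]
Taking $\theta$ uniform on $[0,t_0]$ therefore gives $\mathrm s(\mL)\le4/t_0$.

Finally, $\mathrm{Var}(f_t)=\int\langle f,P_sf\rangle\,\theta(ds)$ for $\theta(ds)=2t^{-2}(t-s)\,ds$ on $[0,t]$. This gives (3).
\end{proof}

\section{Analysis of optimal perturbations on the torus and the sphere}\label{S:Optimal}

In this section $E$ is the torus or the sphere with a fixed smooth Riemannian metric. The potential $U$ and the temperature $T$ are fixed as well. Constants may depend on these data, but not on the perturbation.

\begin{proposition}\label{P:Pipe}
Let $\Sigma=I$. For every even $n\ge2$ there is a smooth drift $C_n$ with $\dv(\rho C_n)=0$ such that
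\[
\|C_n\|_\infty\le Kn^3,\qquad\osc\psi=n^2,\qquad\|P_t\|_{H^0\to H^0}\le5e^{-cn^2t}\quad\text{for all }t\ge0 .
\]
\end{proposition}

So neither of the two exponents inside the minimum in \eqref{Eq:m} can be lowered. Together with Section \ref{S:Lower}, this determines the best order that the two kinds of perturbation can achieve jointly.

\begin{theorem}\label{T:Optimal}
Let $\beta\ge1$, $\delta\ge0$ and $2\le p\le\infty$. Let $\tau(\beta,\delta)$ be the infimum of $\trel$ over all smooth time-independent $\Sigma$ and $C$ with $I\le\Sigma\le\beta I$, $\dv(\rho C)=0$ and $\|C\|_{L^p(\pi)}\le\delta$. Then
\[
\frac{c}{\beta+\beta^{1/3}\delta^{2/3}}\le\tau(\beta,\delta)\le\frac{K}{\beta+\beta^{1/3}\delta^{2/3}} .
\]
\end{theorem}

For a reversible sampler, the largest asymptotic variance of a normalized observable is $2\trel$. One might therefore expect the same law for this criterion. The next result shows that it fails.

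\begin{proposition}\label{P:Variance}
On the flat torus $\R^2/\Z^2$ let $\mL=\Delta+C\cdot\nabla$, where $C(x)=(n,\,n^2\cos(2\pi nx_1))$ and $n$ is a positive integer. Then $\|C\|_\infty\le2n^2$, and $\sigma^2(f)\le Kn^{-2}\|f\|^2$ for all real $f\in H^0$.
\end{proposition}

We now prove these three statements. For the first we use Wei's form of the Gearhart--Pr\"uss theorem \cite[Theorem 1.3]{Wei}, see also \cite[Theorem 11]{EL}. It implies the following. If $\mL$ generates a contraction semigroup on a complex Hilbert space, and $\|(\mL-i\lambda)u\|\ge\Psi\|u\|$ for all $\lambda\in\R$ and $u\in D(\mL)$, then $\|e^{t\mL}\|\le5e^{-\Psi t}$.

\begin{proof}[Proof of Proposition \ref{P:Pipe}]
There is a diffeomorphism from the open unit square onto a subset of full measure of $E$, whose derivative is bounded and has bounded inverse. For the torus this is clear. For the sphere, fold the square along a midline and glue the edges that meet. The result is a flat sphere with four cone points. It is carried onto $E$ by a bi-Lipschitz map that doubles the polar angle near the cone points and is a diffeomorphism away from them. We work in this chart, where $\rho$ and the eigenvalues of $a$ lie between two positive constants.

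\emph{The drift.} Divide the square into $n^2$ cells of side $1/n$. As $n$ is even, the cells can be arranged in a cycle $V_1,\dots,V_{n^2}$ in which consecutive cells share a side. Joining consecutive centers gives a simple closed polygon. Let $\psi$ be $n^2$ times the indicator of its interior, mollified at radius $1/(10n)$. Put $b=J^T\nabla\psi$ and $C_n=b/\rho$.

The field $b$ satisfies $|b|\le Kn^3$. It is supported in the \emph{pipe}, by which we mean the set of points within distance $1/(10n)$ of the polygon. In particular $C_n$ extends smoothly by zero to $E$. After reversing the numbering if necessary, the flux of $b$ from each cell into the next is $n^2$. On all other sides of cells $b$ vanishes.

Let $u\in D(\mL)\cap H^0$ be complex valued, let $\lambda\in\R$, and put $f=(\mL-i\lambda)u$. Taking the real part of $\langle f,u\rangle$ gives
\begin{equation}\label{Eq:Energy}
\|\nabla u\|^2\le K\|f\|\,\|u\| .
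\end{equation}
We will show that
\begin{equation}\label{Eq:Goal}
\|u\|\le K\big(n^{-2}\|f\|+n^{-1}\|\nabla u\|\big).
\end{equation}
Together these give $\|u\|\le Kn^{-2}\|f\|$, and Wei's theorem on $H^0$ then completes the proof. We write $u_j$ for the Lebesgue average of $u$ on $V_j$, and $\|\cdot\|_j$ for the norm of $L^2(V_j,dx)$. The Poincar\'e inequality says that $\|u-u_j\|_j\le Kn^{-1}\|\nabla u\|_j$.

\emph{Low frequencies.} Let $j\ne k$. Removing the interiors of $V_j$ and $V_k$ cuts the pipe into two closed parts. They are at distance at least $c/n$ from each other and from the boundary of the square. Choose a Lipschitz function $0\le\phi\le1$ with $|\nabla\phi|\le Kn$ that equals $1$ on the part leading from $V_j$ to $V_k$, and vanishes on the other part and on the boundary of the square.

The function $b\cdot\nabla\phi$ is bounded by $Kn^4$ and vanishes almost everywhere outside $V_j\cup V_k$. Its integrals over $V_j$ and $V_k$ are $n^2$ and $-n^2$. By the Poincar\'e inequality,
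\[
\Big|\int u\,b\cdot\nabla\phi\,dx-n^2(u_j-u_k)\Big|\le Kn^2\big(\|\nabla u\|_j+\|\nabla u\|_k\big).
\]
On the other hand, integration by parts gives
\[
\Big|\int u\,b\cdot\nabla\phi\,dx\Big|=\Big|\int\phi\,\mL u\,d\pi+\int a\nabla u\cdot\nabla\phi\,dx\Big|\le\|\mL u\|+Kn\|\nabla u\| .
\]
Hence
\[
|u_j-u_k|\le K\big(\|\nabla u\|_j+\|\nabla u\|_k+n^{-2}\|\mL u\|+n^{-1}\|\nabla u\|\big).
\]
Square this and average over all $n^4$ pairs $(j,k)$. Since $u$ has mean zero, the Poincar\'e inequality in the cells yields
\[
\|u\|\le K_1\big(n^{-2}\|f\|+n^{-2}|\lambda|\,\|u\|+n^{-1}\|\nabla u\|\big)
\]
for a constant $K_1$. This proves \eqref{Eq:Goal} when $|\lambda|\le n^2/(2K_1)$.

\emph{High frequencies.} Each cell $V_j$ has a corner square of side $1/(4n)$ on which $b=0$. Let $0\le\zeta_j\le1$ be a smooth function supported there, with $|\nabla\zeta_j|\le Kn$ and $\int\zeta_j\,d\pi\ge cn^{-2}$. Testing the equation for $u$ against $\zeta_j$ gives
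\[
|\lambda|\,\Big|\int u\,\zeta_j\,d\pi\Big|\le K\big(n^{-1}\|f\|_j+\|\nabla u\|_j\big).
\]
With the Poincar\'e inequality we obtain, for $\lambda\ne0$,
\[
\|u\|_j\le K|\lambda|^{-1}\big(\|f\|_j+n\|\nabla u\|_j\big)+Kn^{-1}\|\nabla u\|_j .
\]
Summing the squares over $j$ proves \eqref{Eq:Goal} when $|\lambda|>n^2/(2K_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Optimal}]
In two dimensions the matrix $(\det\Sigma)\Sigma^{-1}$ has the same eigenvalues as $\Sigma$. Since $\|C\|_{L^2(\pi)}\le\delta$, we get $\kappa\le K\beta$ and $\mE\le K\beta\delta^2$. The lower bound follows from Corollary \ref{C:Main}.

For the upper bound take $\Sigma=\beta I$. If $\delta/\beta$ exceeds a suitable constant, choose an even $n$ of order $(\delta/\beta)^{1/3}$ with $\beta\|C_n\|_\infty\le\delta$, and put $C=\beta C_n$. The generator is $\beta$ times the one in Proposition \ref{P:Pipe}, so $\trel\le K/(\beta n^2)$. Otherwise take $C=0$, for which $\trel\le K/\beta$.
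\end{proof}

\begin{proof}[Proof of Proposition \ref{P:Variance}]
Let $\mA=C\cdot\nabla$. The operator $\mB=(-\Delta)^{-1/2}\mA(-\Delta)^{-1/2}$ is bounded and antiself-adjoint on $H^0$. As in \cite[Lemma 2]{RS} and \cite[Section 2.4]{HNW}, the self-adjoint part of $(1-\mB)^{-1}$ is $(1+\mB^*\mB)^{-1}$. With $g=(-\Delta)^{-1/2}f$ this gives
\[
\tfrac12\sigma^2(f)=\langle g,(1+\mB^*\mB)^{-1}g\rangle=\sup_u\frac{|\langle f,u\rangle|^2}{\mathcal Q(u)},\qquad
\mathcal Q(u)=\|\nabla u\|^2+\|(-\Delta)^{-1/2}\mA u\|^2,
\]
where $u$ runs over the nonzero smooth functions in $H^0$. It is enough to prove $\|u\|^2\le Kn^{-2}\mathcal Q(u)$.

Both sides are diagonal in the frequency $k$ of the variable $x_2$. So let $u=e^{2\pi ikx_2}v(x_1)$ and write $\mathcal Q=\mathcal Q(u)$. If $k=0$, then $\|(-\Delta)^{-1/2}\mA u\|=n\|u\|$, and we are done. If $k\ne0$, put $w=\cos(2\pi nx_1)$. Then
\[
\langle\mA u,wu\rangle=n\langle\partial_1u,wu\rangle+2\pi ikn^2\|wu\|^2 .
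\]
The left side has modulus at most $\sqrt{\mathcal Q}\,\|\nabla(wu)\|$. Therefore $n^2\|wu\|^2\le K(n\|u\|\sqrt{\mathcal Q}+\mathcal Q)$. An integration by parts also gives
\[
\|u\|^2=2\|wu\|^2-\int\cos(4\pi nx_1)|u|^2\,dx\le2\|wu\|^2+n^{-1}\|u\|\sqrt{\mathcal Q}.
\]
Thus $\|u\|^2\le K(n^{-1}\|u\|\sqrt{\mathcal Q}+n^{-2}\mathcal Q)$, which implies the claim.
\end{proof}

\section{Conclusions}\label{S:Conclusions}

On the two-dimensional torus and sphere, with a fixed smooth target and fixed noise, the best time-independent drift of large size $\delta$ shortens the relaxation time by a factor of order $\delta^{2/3}$. The exponent results from two constraints. Relaxation at rate $m$ requires the stream function to vary by an amount of order $m$. Noise can carry the process across such a range in time $1/m$ only if the energy $\mE$ is at least of order $m^3$.

Two questions remain. The first concerns surfaces of genus at least two. Our localization uses large squares in the covering plane, whose boundary is negligible, and these have no analogue in the hyperbolic plane. The second concerns the spectral gap defined by the real parts of the spectrum. Proposition \ref{P:Pipe} shows that it can be at least $c\,\delta^{2/3}$. Corollary \ref{C:Main} shows that a decay rate of higher order requires a prefactor that is exponentially large in the extra factor gained. We do not know how large the gap can be if such prefactors are allowed.

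\end{document}
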